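\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\D}{\partial}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\noA}{{\backslash A}}

\begin{document}

\title{A short derivation of the information flow between the subnetworks
of a complex network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The causal influence of one subsystem of a stochastic dynamical system on
another can be measured by the information flow between them. Liang (2021)
obtained this flow in closed form for a compactly supported probability
density. This study gives a short proof of his theorem. The two entropies in
the definition are merged, before any limit is taken, into the mean logarithm
of one ratio of densities. Since the ratio starts from unity, the formula
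follows in one line, without computing an entropy rate, expanding a trajectory
or applying the product rule. The passage to the limit, which the earlier
derivations assume, is proved by elementary estimates. The principle of nil
causality and the formula for linear systems follow at once, and the result is
checked on an exactly solvable system.
\end{abstract}

\maketitle

\section{Introduction}

In a large dynamical system the objects of interest are often groups of
variables, such as the neurons of a brain region or the grid values over an
ocean basin. One would like a single number that tells how strongly one group
acts on another. Information flow supplies such a number: the first group is
frozen for an instant, and the change this makes to the entropy rate of the
second is recorded. The resulting formula contains no logarithm, and little of
the two entropy rates survives in it. Is it necessary, then, to compute them?

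The notion goes back to Liang and Kleeman \cite{LK2005}, who treated
deterministic systems with two components. Majda and Harlim \cite{Majda2007}
carried their argument over to subspaces. Liang derived the flow between two
components of a stochastic system, first in two dimensions \cite{Liang2008} and
later in any dimension \cite{Liang2016}. The general formula for two
subsystems, stated for a compactly supported probability density function
(pdf), is Theorem~II.1 of \cite{Liang2021}. There the true entropy rate is
found through integrations by parts, and the frozen rate through an Euler step,
a second-order Taylor expansion and an average over the Wiener increments. Most
of the terms so obtained cancel.

The shortest derivations known to us are the recent ones of Huang, Liang and
Navarra \cite[Theorem~1]{HLN2026} and of Huang and Liang
\cite[Theorem~2]{HL2026}. They write both entropies as averages over the true
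pdf, differentiate each by the product rule, and cancel the common term.
Differentiation under the integral sign is among their hypotheses. For a
compactly supported pdf this is a real restriction, since their frozen entropy
can then be infinite (section~\ref{sect:validation}).

In this study the subtraction is made first. It leaves the logarithm of a ratio
that equals one initially, and the formula is read off from the first-order
change of this ratio. In the setting of \cite{HLN2026,HL2026}, and under their
hypotheses, the single line (\ref{eq:key}) below replaces both differentiations
and the cancellation. In the setting of \cite{Liang2021}, two short estimates
turn that line into a complete proof, with no interchange of limits assumed.
The underlying cancellation is the one found in the works just cited, and for
discrete mappings the flow was already written as a difference of two expected
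logarithms in \cite[Theorem~III.2]{Liang2016}. Our estimates borrow the idea
of Glaeser's inequality \cite{Glaeser}, that a smooth nonnegative function
varies slowly where it is small, and the usual $\eps\log\eps$ continuity bound
for entropy (cf.\ \cite[Theorem~17.3.3]{CT}). No result of these works is used
in the proof.

Section~\ref{sect:derivation} sets up the problem and derives the formulas.
Linear systems are treated in section~\ref{sect:linear} and an example in
section~\ref{sect:validation}. Section~\ref{sect:summary} collects the results.

\section{Information flow between two subspaces from a ratio of densities}
\label{sect:derivation}

Let $\x\in\R^n$ obey the It\^o equation
\begin{equation}\label{eq:gov}
  d\x={\bf F}(\x,t)\,dt+{\bf B}(\x,t)\,d{\bf w},
\end{equation}
with ${\bf w}$ a standard Wiener process in $\R^m$, and put
$(g_{ij})={\bf B}{\bf B}^T$. Split the indices into $A=\{1,\dots,r\}$,
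$B=\{r+1,\dots,s\}$ and the remainder $C$, which may be empty. Marginals of the
pdf $\rho$ are written $\rho_B$, $\rho_{BC}$, and so on. For a set of indices
$I$, let
\[
  \LL_I u=-\sum_{i\in I}\frac{\D(F_iu)}{\D x_i}
  +\frac12\sum_{i,j\in I}\frac{\D^2(g_{ij}u)}{\D x_i\D x_j},
\]
so that the Fokker-Planck equation is $\D\rho/\D t=\LL_{ABC}\,\rho$.

We first recall the definition of the flow \cite{Liang2008,Liang2021}. Fix a
time $t$. On $[t,t+\tau]$, hold $\x_A$ at its value at time $t$ and let the
other components follow their equations. The pdfs of this frozen system obey
$\D u/\D\tau=\LL_{BC}\,u$, with $\x_A$ as a parameter. Two of them are needed.
The first, $\rho_\noA$, starts from $\rho_{BC}$ for every value of $\x_A$. The
second, $\tilde\rho$, starts from $\rho$; it is the pdf of the state $\tilde\x$
that the frozen system reaches from $\x(t)$. At time $t+\tau$, put
\[
  p=\rho_B(\,\cdot\,;t+\tau),\qquad
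  q=\int\rho_\noA\,d\x_C,\qquad
  \mu=\int\tilde\rho\,d\x_C,\qquad
  \nu=\int\mu\,d\x_A .
\]
Here $p$ and $\nu$ depend on $\x_B$, while $q$ and $\mu$ depend on
$(\x_A,\x_B)$. The true and the frozen entropies of $B$ are
\[
  H_B=-\int p\log p\,d\x_B,\qquad
  H_{B\noA}=-E\log q(\tilde\x)=-\iint\mu\log q\,d\x_A\,d\x_B .
\]
They agree at $\tau=0$, and the information flow is the difference of their
rates,
\begin{equation}\label{eq:def}
  T_{A\to B}=\frac{dH_B}{dt}-\frac{dH_{B\noA}}{dt}
  =\lim_{\tau\downarrow0}\frac{H_B-H_{B\noA}}{\tau}.
\end{equation}
From now on, $\rho$ and its marginals refer to time $t$ unless another time is
shown.

As in \cite{Liang2021}, $\rho$ is supported in a bounded box
$K_A\times K_B\times K_C$. That paper differentiates and expands the densities
freely, without naming a class of smoothness, and we take the following. The
true and frozen systems are well posed, and their Fokker-Planck equations hold
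classically, the former for $|\tau|\le\tau_0$ and the latter for
$0\le\tau\le\tau_0$ and $\x_A\in K_A$. Each of the three solutions, multiplied
by any polynomial in $\x$, is bounded and has a bounded time derivative that is
uniformly H\"older continuous in time, with some exponent $\alpha\in(0,1]$.
Strict positivity is not assumed, nor is anything about logarithms or ratios of
the densities.

Let a dot denote $\D/\D\tau$ at $\tau=0$. At that instant $p=q=\nu=\rho_B$ and
$\mu=\rho_{AB}$. Integrate the Fokker-Planck equations at $\tau=0$. By
compactness, the derivatives along the integrated variables drop out, leaving
\begin{equation}\label{eq:dots}
  \dot q=\int\LL_B\,\rho_{BC}\,d\x_C,\qquad
  \dot\nu=\dot p=\iint\LL_B\,\rho\,d\x_A\,d\x_C .
\end{equation}
So $p$ is, to first order, the marginal of $\mu$, and both entropies can be
averaged with the one weight $\mu$. The derivation is now
\begin{equation}\label{eq:key}
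  \boxed{\ \frac{H_B-H_{B\noA}}{\tau}
  =\int_G\!\int\frac{\mu}{\tau}\log\frac qp\,d\x_A\,d\x_B+o(1)
  \ \longrightarrow\ E\,\frac{\dot q-\dot p}{\rho_B}
  =E\,\frac{\dot q}{\rho_B}\ }
\end{equation}
where $G$, specified next, leaves out the points at which $p$ is negligible.
The last equality is conservation of probability: $\dot p$ vanishes wherever
$\rho_B$ does, because $p$ has a minimum in $\tau$ there, and hence
$E(\dot p/\rho_B)=\int\dot p\,d\x_B=0$. We verify the other two steps.

{\it The limit.} Put $\eps=\tau^{1+\alpha}$ and $\phi=(1+|\x_B|)^{-n}$. Both
$\phi$ and $\phi\log\phi$ are integrable, since $s-r<n$. The first-order
expansions of $p,q,\mu,\nu$ in $\tau$ have remainders $O(\eps\phi)$, uniformly
for $\x_A\in K_A$. Up to such remainders, $\nu-p$ is zero by (\ref{eq:dots}),
$2\rho_B-p$ equals $p(-\tau)\ge0$, and $2q-\rho_B$ equals $q(2\tau)\ge0$. Thus,
with $\delta=M\eps\phi$ for a suitable constant $M$,
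\begin{equation}\label{eq:compare}
  |\nu-p|\le\delta,\qquad p\le2\rho_B+\delta,\qquad \rho_B\le2q+\delta .
\end{equation}
Take $G=\{\x_B: p>6\delta\}$. On $G$ these inequalities give $\nu\le2p$,
$\rho_B>0$ and $p\le8q$. Hence $|\log(q/p)|\le8|q-p|/p$, and the inner integral
in (\ref{eq:key}) is bounded in modulus by $16\sup|q-p|/\tau=O(1)$. A point
with $\rho_B>0$ lies in $G$ for all small $\tau$, and there the integrand tends
to $\rho_{AB}(\dot q-\dot p)/\rho_B$ uniformly in $\x_A$. Bounded convergence
on $K_B$ gives the limit in (\ref{eq:key}).

{\it The error term.} The term $o(1)$ in (\ref{eq:key}) is exactly $1/\tau$
times
\[
  \int_G(\nu-p)\log p\,d\x_B-\int_{G^c}p\log p\,d\x_B
  +E\big[\log q(\tilde\x);\ \tilde\x_B\notin G\big].
\]
It suffices to show that each part is $O(\eps|\log\eps|)$. This holds for the
first two, whose integrands are $O(\delta|\log\delta|)$. The event in the third
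has probability $\int_{G^c}\nu\le7\int\delta=O(\eps)$, and $q$ is bounded, so
only an upper bound on $-\log q$ is needed. Write $1/q(\tilde\x)=Z_1Z_2Z_3$,
where
\[
  Z_1=\frac1{\rho_{BC}(\x(t))},\qquad
  Z_2=\rho_{BC}(\x(t))\,\frac{\phi(\tilde\x)}{q(\tilde\x)},\qquad
  Z_3=\frac1{\phi(\tilde\x)} .
\]
All three have bounded means. Indeed, $EZ_1\le|K_B\times K_C|$, and $EZ_3$ is a
moment of $\tilde\rho$. In $EZ_2$, replace the pdf of $\x(t)$ on the box by its
supremum. The factor $\rho_{BC}$ then serves as the initial pdf, under which
$\tilde\x_B$ has the pdf $q$ by definition. So $q$ cancels, and
$EZ_2\le|K_A|\,(\sup\rho)\int\phi\,d\x_B$. Finally, $\log(\eps Z)\le\eps Z$
gives
\[
  -\log q(\tilde\x)\le3|\log\eps|+\eps\,(Z_1+Z_2+Z_3),
\]
and the integral of the right side over the event is $O(\eps|\log\eps|)$. This
proves (\ref{eq:key}).

Inserting $\dot q$ from (\ref{eq:dots}), and then exchanging the roles of $A$
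and $B$ (in the smoothness convention as well), we have Liang's theorem.

\begin{theorem}[Liang \cite{Liang2021}]\label{thm:main}
Let the pdf of the system (\ref{eq:gov}) have compact support, with smoothness
understood as above. Then, in nats per unit time,
\begin{align}
  T_{A\to B}={}&-E\Bigg[\sum_{i=r+1}^s\frac1{\rho_B}
     \int_{\R^{n-s}}\frac{\D(F_i\rho_{BC})}{\D x_i}\,d\x_C\Bigg]\nonumber\\
  &+\frac12E\Bigg[\sum_{i,j=r+1}^s\frac1{\rho_B}
     \int_{\R^{n-s}}\frac{\D^2(g_{ij}\rho_{BC})}{\D x_i\D x_j}\,d\x_C\Bigg],
     \label{eq:TAB}\\
  T_{B\to A}={}&-E\Bigg[\sum_{i=1}^r\frac1{\rho_A}
     \int_{\R^{n-s}}\frac{\D(F_i\rho_{AC})}{\D x_i}\,d\x_C\Bigg]\nonumber\\
  &+\frac12E\Bigg[\sum_{i,j=1}^r\frac1{\rho_A}
     \int_{\R^{n-s}}\frac{\D^2(g_{ij}\rho_{AC})}{\D x_i\D x_j}\,d\x_C\Bigg].
     \label{eq:TBA}
\end{align}
\end{theorem}

Each expectation is finite, because the integrals over $\x_C$ are bounded on
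the box, while $E(1/\rho_B)\le|K_B|$ and $E(1/\rho_A)\le|K_A|$.

The proof did not need the two rates in (\ref{eq:def}) to exist separately, but
they do. From $p(\tau\pm h)\ge0$ we get $|\D_\tau p|\le p/h+O(\phi h^\alpha)$.
Taking for $h$ a small multiple of $(p/\phi)^{1/(1+\alpha)}$ shows that
$\D_\tau(p\log p)=O(\phi+\phi|\log\phi|)$ where $p>0$, and this derivative is
zero where $p=0$. So $H_B$ is differentiable by dominated convergence, and
$H_{B\noA}$ has a right derivative at $\tau=0$ by (\ref{eq:key}).

The principle of nil causality can also be read off from (\ref{eq:key}).

\begin{theorem}[Liang \cite{Liang2021}]\label{thm:nil}
If $F_i$ and $g_{ij}$ are independent of $\x_A$ for all $i,j\in B$, then
$T_{A\to B}=0$. The same holds with $A$ and $B$ exchanged.
\end{theorem}

{\it Proof.} The integration over $\x_A$ in (\ref{eq:dots}) now commutes with
$\LL_B$ and turns $\rho$ into $\rho_{BC}$. Hence $\dot p=\dot q$, and the limit
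in (\ref{eq:key}) is zero. \hfill$\square$

\section{Information flow between linear subsystems}\label{sect:linear}

Suppose that ${\bf F}={\bf f}+{\bf A}\x$, with ${\bf f}$, ${\bf A}=(a_{ij})$
and ${\bf B}$ constant, and that $\x(t)$ is Gaussian with a nonsingular
covariance matrix $\Sigma$. The support is no longer compact, but
(\ref{eq:dots}) still holds, and (\ref{eq:key}) holds with $G=\R^{s-r}$. To see
this, note that $\log p$ and $\log q$ are quadratic polynomials whose
coefficients, like the moments of $\mu$, are smooth in $\tau$. The limit can
therefore be taken coefficient by coefficient. The error term is
$\tau^{-1}\int(\nu-p)\log p\,d\x_B=O(\tau)$, because the moments of $\nu$ and
$p$ agree to first order.

Now $\dot q-\dot p$ is linear in $(F_i,g_{ij})$. As in Theorem~\ref{thm:nil},
the terms free of $\x_A$ contribute nothing, so only the drift
${\bf A}_{BA}\x_A$ need be kept. For this drift,
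\[
  \frac{\dot q}{\rho_B}=-({\bf A}_{BA}\x_A)\cdot\nabla\log\rho_B
  =(\x_B-E\x_B)^T\,\Sigma_{BB}^{-1}{\bf A}_{BA}\,\x_A .
\]
Taking the expectation gives the following.

\begin{theorem}[Liang \cite{Liang2021}]
For a linear system with additive noise and a nondegenerate Gaussian pdf,
\begin{equation}\label{eq:linear}
  T_{A\to B}={\rm tr}\big(\Sigma_{BB}^{-1}{\bf A}_{BA}\Sigma_{AB}\big),\qquad
  T_{B\to A}={\rm tr}\big(\Sigma_{AA}^{-1}{\bf A}_{AB}\Sigma_{BA}\big).
\end{equation}
\end{theorem}

This is Theorem~III.1 of \cite{Liang2021}, written in the trace form used in
\cite{HLN2026}. In the componentwise form of \cite{Liang2021}, the terms
involving $a_{ik}$ with $k$ in the receiving subsystem add up to $a_{ii}$,
which is then subtracted.

\section{Validation}\label{sect:validation}

\subsection{A mutually causal system}

Both sides of (\ref{eq:TAB}) can be evaluated exactly for the rotation
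\[
  \frac{dx_1}{dt}=-x_2,\qquad \frac{dx_2}{dt}=x_1,
\]
with $A=\{1\}$ and $B=\{2\}$. Let $\x(t)={\bf S}{\bf z}$, where ${\bf S}$ is an
invertible matrix and ${\bf z}$ has a smooth radial pdf that is positive
precisely on the open unit disk. Write $\sigma_{ij}$ for the covariances of
$\x$.

At every time $x_2$ is distributed as a multiple of $z_1$. So
$H_B=\frac12\log\sigma_{22}+{\rm const}$, and
$dH_B/dt=\sigma_{12}/\sigma_{22}$. The frozen motion is the translation
$\tilde x_2=x_2+\tau x_1$. Thus $q=\rho_B(x_2-\tau x_1)$, and $H_{B\noA}$ is
constant. By the definition, $T_{A\to B}=\sigma_{12}/\sigma_{22}$. Since
$E(x_1|x_2)=\sigma_{12}x_2/\sigma_{22}$, formula (\ref{eq:TAB}) returns the
same value:
\[
  -E\Big[x_1\frac{\rho_B'}{\rho_B}\Big]
  =-\frac{\sigma_{12}}{\sigma_{22}}\int x_2\,\rho_B'\,dx_2
  =\frac{\sigma_{12}}{\sigma_{22}} .
\]

\subsection{The effect of compact support}

In \cite{HLN2026,HL2026} the frozen entropy is
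$-\int\rho(\x;t+\tau)\log q\,d\x$, which amounts to taking
$\mu=\rho_{AB}(\,\cdot\,;t+\tau)$. Then $\nu=p$ exactly. Under the hypotheses
of those papers, (\ref{eq:key}) therefore holds with no truncation and no error
term, and it uses only the continuity of $\mu$ in $\tau$.

Smoothness and compact support do not imply those hypotheses, however. Take
${\bf S}={\bf I}$ in the example, so that $\rho$ is stationary. The supremum of
$x_2-\tau x_1$ over the unit disk is $\sqrt{1+\tau^2}>1$. Hence $q$ vanishes on
a set of positive probability, and $-\int\rho\log q\,d\x=+\infty$ for every
$\tau>0$. This is why Theorem~\ref{thm:main} is proved with the average taken
along the frozen motion, as in \cite{Liang2008}, which \cite{Liang2021}
follows.

\section{Summary}\label{sect:summary}

The information flow between two subsystems is defined as a difference of two
entropy rates, but it can be found without evaluating either. To first order,
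the difference of the entropies is the mean of $\log(q/p)$, where $q$ and $p$
are the frozen and the true pdfs of the receiving subsystem. The ratio starts
from one, and the change of $p$ has zero integral. What is left is
\[
  T_{A\to B}=E\,\frac{\dot q}{\rho_B}
  =E\bigg[\frac1{\rho_B}\int\LL_B\,\rho_{BC}\,d\x_C\bigg],
\]
which is (\ref{eq:TAB}). For a compactly supported pdf, the passage to the
limit is justified by the inequalities (\ref{eq:compare}) and three bounded
means. Nil causality corresponds to $\dot q=\dot p$, and for linear Gaussian
systems the expectation reduces to the traces (\ref{eq:linear}).

\end{document}
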